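# Methods with Delayed Approximation of the Inverse Operator for Convex Least Squares and Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Newton-type method with two branches, a gradient takes one unit of time, while a new matrix and its approximate inverse take τ units. We determine the worst-case cost of this delay for convex problems, up to logarithmic factors. If the Hessian is Lipschitz continuous, accuracy ε is reached in time Õ(τ + τ^{1/7}ε^{−2/7}). The best previous exponent of τ known to us is 13/21. If the third derivative is Lipschitz continuous, the time is Õ(τ + τ^{1/5}ε^{−1/5}). For least squares problems with a convex objective and a Lipschitz Jacobian, logarithmically many Gauss–Newton matrices suffice to bring the residual norm within ε of its minimum in O(ε^{−1/2}) parallel steps. No linear system is solved. We prove lower bounds that match up to logarithms for all deterministic methods, including asynchronous ones, when the dimension is large relative to the number of evaluations.

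## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

with a convex function $f$. The motivating case is the nonlinear least squares problem, in which $f=\frac12F^TF$, $F:\mathbb R^n\to\mathbb R^m$ and $J=F'$.

The linear systems of the Newton and Gauss–Newton methods can be avoided by approximating the inverse operator with the Schulz iteration [2, 3]. Iakymchuk and Shakhno [1] divide such a method into two branches, one for the solution and one for the inverse. The second branch is much slower, so their asynchronous method makes many steps with each approximate inverse. Their analysis is local. We ask how much progress these inner steps can make globally, and how fast the best method of this kind is.

We measure time as follows. At each integer time, a method selects at most $P$ points. The values of $f$ and $\nabla f$ at these points arrive one unit later, and the Hessians arrive $\tau$ units later, where $\tau\ge1$ is an integer. In the Gauss–Newton setting, $F$ and $J^TF$ arrive after one unit, and $J$ after $\tau$ units. Arithmetic is not charged. The model allows successive, synchronous and asynchronous use of the branches; see [5] for related models. Our methods use one matrix–vector product per step and one Schulz run per matrix, so the cost of that run can be included in $\tau$.

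Throughout, (1) has a minimizer $x^*$ with $\|x_0-x^*\|\le D$, and $f^*=f(x^*)$. The positive constants $D$ and $L$ are known. We consider the following classes.

- **(C$_p$)**, $p\in\{3,4\}$: $f$ is convex, and its derivative of order $p-1$ is $L$-Lipschitz on $\mathbb R^n$. We seek $f(x)-f^*\le\varepsilon$ and write $Q=LD^p/\varepsilon$.
- **(LS)**: $f=\frac12\|F\|^2$ is convex, and $J$ is $L$-Lipschitz on $\mathbb R^n$. We seek $\|F(x)\|\le\|F(x^*)\|+\varepsilon$.

In (LS), convexity holds, for example, if each residual is either affine or convex and nonnegative. We impose no rank condition and no bound on $\|J\|$ or $\|\nabla^2f\|$, and the residual at $x^*$ may be nonzero.

Our main result is that, for deterministic methods in high dimension, the optimal time on (C$_p$) is

$$\tau+\tau^{\frac{p-2}{3p-2}}\,Q^{\frac{2}{3p-2}}$$

up to logarithmic factors (Theorems 2.4 and 3.1). On (LS) it is $\tau+\sqrt{LD^2/\varepsilon}$, up to constants and a logarithm in the first term (Theorems 2.3 and 3.1).

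For $\tau=1$, the optimal order $Q^{2/7}$ on (C$_3$) is known [7–10], and a second-order method of order $Q^{1/5}$ up to logarithms is known on (C$_4$) [15]. Reusing a matrix goes back to Shamanskii [4]. When a Hessian costs $\tau$ gradients, Doikov, Chayti and Jaggi [11] obtained global bounds for this strategy. Chen, Liu, Luo and Zhang [12] improved the bound on (C$_3$) to $\tilde O(\tau+\tau^{13/21}Q^{2/7})$. Asynchronous Hessians for nonconvex problems are studied in [13]. The accelerated prox-linear method of [16] uses a new Jacobian in every subproblem, and [17] gives complexity bounds for Gauss–Newton methods on general systems.

Several of our tools are standard: accelerated gradient steps [18], accelerated proximal steps [7, 19], decreasing regularization [20], and the resisting oracle [8, 21]. The main new ingredient is an average of contracted copies of the objective. Its curvature along the iterations is controlled by a single old matrix, with a constant that does not depend on the distance travelled. The lower bound uses a chain divided into blocks of length $\tau$.

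## 2 Methods with Delayed Approximation and their Convergence

### 2.1 One cycle

All our methods consist of cycles. A cycle receives a function

$$\varphi(y)=f(y)+\tfrac\nu2\|y-z\|^2,\qquad \nu>0,$$

a point $x$, and a number $\gamma>0$. It tries to decrease $\varphi$ by $\gamma/4$. Put

$$\begin{aligned}
H(y)&=\nabla^2f(y)+\nu I, & \lambda&=L^{2/p}\gamma^{1-2/p} &&\text{on (C}_p),\\
H(y)&=J(y)^TJ(y)+\nu I, & \lambda&=L\sqrt{2\varphi(x)+2\gamma} &&\text{on (LS)}.
\end{aligned}$$

The *inverse branch* forms $M=H(x)+\lambda I$ and computes

$$A_0=I/\operatorname{tr}M,\qquad A_{i+1}=A_i(2I-MA_i). \tag{2}$$

Since $I-MA_i=(I-M/\operatorname{tr}M)^{2^i}$, after $\lceil\log_2(\operatorname{tr}M/\lambda)\rceil$ iterations it has a symmetric matrix $A$ with

$$\tfrac12M^{-1}\preceq A\preceq M^{-1}. \tag{3}$$

The *solution branch* uses the absolute constants

$$s_j=\frac j{j+1},\qquad \omega_j=2^{-j}e^{-(5/4)^j},\qquad b=272\sum_{j\ge1}(j+1)^4\omega_j\,\omega_{j+1}^{-3/4},\qquad c=12b.$$

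The series converges because $\omega_j\omega_{j+1}^{-3/4}=2^{(3-j)/4}e^{-(5/4)^j/16}$. Let

$$\rho=17\max\{1,\sqrt{2\lambda/\nu}\},\qquad \theta=1/(c\rho).$$

Let $\ell$ be the least positive integer with $\omega_{\ell+1}\le(4\rho)^{-4}$, so that $\ell=O(\log\log\rho)$. The weights $w_j=\omega_j/(\omega_1+\dots+\omega_\ell)$ satisfy $\omega_j\le w_j\le8\omega_j$. Starting from $u_0=v_0=0$, the branch computes

$$\begin{aligned}
q_k&=(1-\theta)u_k+\theta v_k, & d_k&=A\sum_{j=1}^{\ell}w_js_j\nabla\varphi(x+s_jq_k),\\
u_{k+1}&=q_k-c^{-2}d_k, & v_{k+1}&=v_k-(c^2\theta)^{-1}d_k,
\end{aligned} \tag{4}$$

for $k=0,1,\dots,\lceil4/\theta\rceil$. The *trial points* are

$$x-\sqrt\gamma\,\frac{A\nabla\varphi(x)}{\sqrt{\nabla\varphi(x)^TA\nabla\varphi(x)}} \tag{5}$$

and all points $x+s_ju_k$ and $x+s_jq_k$ with $j\le\ell$.

The cycle *succeeds* as soon as a trial point has value at most $\varphi(x)-\gamma/4$, and it returns that point. If there is no such point, or if $\nabla\varphi(x)=0$, it *fails* and returns $x$. The $2\ell$ evaluations in one step are independent. With $P=2\ell$, a cycle therefore takes time

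$$\tau+O\big(1+\sqrt{\lambda/\nu}\big). \tag{6}$$

For a differentiable function $g$, write $B_g(y;h)=g(y+h)-g(y)-g'(y)h$. The Lipschitz conditions enter the analysis only through the following lemma.

**Lemma 2.1** *Let $f$ belong to (C$_p$) or (LS). Assume that $t\ge1$, $\varphi(y)\le\varphi(x)+t\gamma$ and $\lambda\|h\|^2\le\sqrt t\,\gamma$. Then*

$$\tfrac14h^TH(y)h-\sqrt t\,\lambda\|h\|^2\le B_\varphi(y;h)\le h^TH(y)h+\sqrt t\,\lambda\|h\|^2. \tag{7}$$

*Proof.* The quadratic term of $\varphi$ adds $\frac\nu2\|h\|^2$ to $B_f$ and $\nu\|h\|^2$ to $h^THh$. It is thus enough to estimate $B_f$.

On (C$_p$), put $a=h^T\nabla^2f(y)h\ge0$. For $p=3$, Taylor's formula gives $|B_f-a/2|\le L\|h\|^3/6$. For $p=4$ we use an observation from [14]: convexity gives

$$0\le h^T\nabla^2f(y\pm h)h\le a\pm f'''(y)[h]^3+\tfrac L2\|h\|^4.$$

Hence $|f'''(y)[h]^3|\le a+\frac L2\|h\|^4$, and $|B_f-a/2|\le a/6+L\|h\|^4/8$. In both cases (7) follows from

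$$L\|h\|^{p-2}\le t^{(p-2)/4}L(\gamma/\lambda)^{(p-2)/2}\le\sqrt t\,\lambda .$$

On (LS), put $e=F(y+h)-F(y)-J(y)h$, so that $\|e\|\le\frac L2\|h\|^2$. Then

$$B_f(y;h)=\tfrac12\|J(y)h+e\|^2+F(y)^Te.$$

The first term lies between $\frac14\|J(y)h\|^2-\frac12\|e\|^2$ and $\|J(y)h\|^2+\|e\|^2$. Since $\lambda^2\ge2L^2\gamma$, we have $\|e\|^2\le\frac18\sqrt t\,\lambda\|h\|^2$. Since $\|F(y)\|^2\le2\varphi(y)\le t\lambda^2/L^2$, we have $|F(y)^Te|\le\frac12\sqrt t\,\lambda\|h\|^2$. This proves (7). ∎

**Theorem 2.2** *Let $f$ belong to (C$_p$) or (LS), and assume that $\varphi(x)-\min\varphi\ge\gamma$. Then the cycle (2)–(5) succeeds.*

*Proof.* Define

$$\psi(u)=\frac{\varphi(x+u)-\varphi(x)}\gamma,\qquad \Psi(u)=\sum_{j=1}^\ell w_j\psi(s_ju),\qquad |u|^2=\frac{u^TA^{-1}u}\gamma .$$

Both functions are convex and vanish at $0$. Their gradients are taken in the inner product associated with $|\cdot|$, so that $\nabla\Psi(q_k)=d_k$. By (3),

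$$\lambda\|u\|^2\le u^TMu\le\gamma|u|^2\le2u^TMu. \tag{8}$$

Suppose that the cycle fails. The assumption gives $\nabla\varphi(x)\ne0$, so $\psi(u)>-\frac14$ whenever $x+u$ is a trial point.

*Step 1: growth around $x$.* Apply (7) with $y=x$ and $t=\max\{1,|u|\}^4$. By (8), $B_\psi(0;u)\le\max\{1,|u|\}^4$. The point (5) corresponds to $u=-\nabla\psi(0)/|\nabla\psi(0)|$, so $-\frac14<-|\nabla\psi(0)|+1$. Therefore

$$|\nabla\psi(0)|\le2,\qquad \psi(u)\le3\max\{1,|u|\}^4\quad\text{for all }u. \tag{9}$$

*Step 2: a comparison point.* Let $\bar x$ minimize $\varphi$, and put $\sigma=\varphi(x)-\varphi(\bar x)\ge\gamma$ and $u^*=(\gamma/\sigma)(\bar x-x)$. Convexity gives $\psi(u^*)\le-1$. Strong convexity gives $\|\bar x-x\|^2\le2\sigma/\nu$, and hence $\|u^*\|^2\le2\gamma/\nu$.

The vector $h=17u^*/\rho$ satisfies $\lambda\|h\|^2\le\gamma$ and $\psi(h)\le0$. Thus $B_\psi(0;h)\le2|h|$ by (9). The left inequality in (7), with $t=1$, gives $h^TH(x)h/\gamma\le8|h|+4$. By (8), $|h|^2\le16|h|+10$, so $|h|\le17$. Since $s_j\ge\frac12$, we obtain

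$$|u^*|\le\rho,\qquad \Psi(u^*)\le-\tfrac12. \tag{10}$$

*Step 3: smoothness of the average.* Call $u$ *regular* if $|u|\le3\rho$, $\Psi(u)\le1$, and $\psi(s_ju)\ge-1$ for all $j\le\ell$. We claim that every regular $u$ satisfies

$$|\nabla\Psi(u)|\le b,\qquad B_\Psi(u;h)\le b|h|^2\quad\text{for }|h|\le1. \tag{11}$$

The idea is that the value of each term of $\Psi$ bounds the curvature of the preceding term.

Regularity gives $\psi(s_ju)\le2/w_j\le2/\omega_j$ for $j\le\ell$. The bound $\psi(s_ju)\le2/\omega_j$ also holds for $j=\ell+1$, by (9) and the choice of $\ell$. Fix $j\le\ell$ and put

$$y=s_ju,\qquad y'=s_{j+1}u,\qquad \delta=(j+1)^{-2},\qquad t=2/\omega_{j+1}.$$

Then $y=(1-\delta)y'$ and $\psi(y')\le t$, so $\psi(y)\le t$. For any $h$ with $|h|=\delta t^{1/4}$, convexity and (9) give

$$\psi(y\pm h)\le(1-\delta)\psi(y')+\delta\,\psi(\pm h/\delta)\le(1+2\delta)t\le2t.$$

Hence $\psi(y\pm h)-\psi(y)\le3t$. It follows that

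$$|\nabla\psi(y)|\le3t^{3/4}/\delta,\qquad B_\psi(y;h)+B_\psi(y;-h)\le6t.$$

Lemma 2.1 applies at $x+y$ with this $t$, because $\lambda\|h\|^2\le\gamma|h|^2\le\gamma\sqrt t$. Its left inequality, used for $h$ and $-h$, yields

$$h^TH(x+y)h/\gamma\le12t+4\sqrt t\,|h|^2\le16t=16\sqrt t\,\delta^{-2}|h|^2.$$

By homogeneity, the inequality between the two outer expressions holds for every $h$. The right inequality in (7) now gives

$$B_\psi(y;h)\le17\sqrt t\,\delta^{-2}|h|^2\quad\text{for }|h|\le1.$$

Both $3t^{3/4}/\delta$ and $17\sqrt t\,\delta^{-2}$ are at most $34(j+1)^4\omega_{j+1}^{-3/4}$. Summing over $j$ with $w_j\le8\omega_j$ and $s_j\le1$ proves (11).

*Step 4: descent.* We prove by induction that, for $k\le\lceil4/\theta\rceil$,

$$\Phi_k:=\Psi(u_k)+\frac12+\frac{|v_k-u^*|^2}{2\rho^2}\le1-\frac{k\theta}4. \tag{12}$$

For $k=0$ this follows from (10). Assume it up to index $k$. Failure of the cycle gives $\Psi(u_i)>-\frac14$, so $|v_i-u^*|\le\sqrt2\rho$ for all $i\le k$. Also $\Psi(u_k)\le\frac12$.

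Since $u_{i+1}=(1-\theta)u_i+\theta v_{i+1}$, both $u_k$ and $q_k$ are convex combinations of $v_0,\dots,v_k$. Their norms are therefore at most $3\rho$, and $|q_k-u_k|=\theta|v_k-u_k|\le3/c$. In particular $u_k$ is regular, and (11) gives

$$\Psi(q_k)\le\tfrac12+3b/c+9b/c^2\le1.$$

So $q_k$ is regular too, and $|u_{k+1}-q_k|\le b/c^2\le1$. By (11), the inequality $b\le c^2/2$, and convexity, every $u$ satisfies

$$\begin{aligned}
\Psi(u_{k+1})&\le\Psi(q_k)+\langle d_k,u_{k+1}-q_k\rangle+\tfrac{c^2}2|u_{k+1}-q_k|^2\\
&\le\Psi(u)+\tfrac{c^2}2\big(|u-q_k|^2-|u-u_{k+1}|^2\big).
\end{aligned}$$

Take $u=(1-\theta)u_k+\theta u^*$. Then $u-q_k=\theta(u^*-v_k)$ and $u-u_{k+1}=\theta(u^*-v_{k+1})$. Using (10) and $c\theta=1/\rho$, we get

$$\Phi_{k+1}\le\Phi_k-\theta\big(\Psi(u_k)+\tfrac12\big)\le\Phi_k-\theta/4.$$

This proves (12). At $k=\lceil4/\theta\rceil$ it gives $\Phi_k\le0$, which contradicts $\Psi(u_k)>-\frac14$. ∎

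Let $\mathcal R(\varphi,\gamma,x)$ denote the point obtained by repeating cycles from $x$ until one fails. By Theorem 2.2,

$$\varphi(\mathcal R(\varphi,\gamma,x))\le\min\varphi+\gamma,\qquad \text{number of cycles}\le1+\frac{4(\varphi(x)-\min\varphi)}\gamma. \tag{13}$$

### 2.2 A method with logarithmically many matrices

Put $\gamma_0=f(x_0)$ on (LS) and $\gamma_0=D\|\nabla f(x_0)\|$ on (C$_p$). In both cases $f(x_0)-f^*\le\gamma_0$, and we may assume $\gamma_0>0$. Consider the method

$$\gamma_j=2^{-j}\gamma_0,\qquad \varphi_j(y)=f(y)+\frac{\gamma_j}{2D^2}\|y-x_0\|^2,\qquad x_{j+1}=\mathcal R(\varphi_j,\gamma_j,x_j),\qquad j\ge0. \tag{14}$$

**Theorem 2.3** *(a) Let $f$ belong to (LS). Then the method (14) reaches $\|F(x_j)\|\le\|F(x^*)\|+\varepsilon$ with $O(\log(2+\|F(x_0)\|/\varepsilon))$ Gauss–Newton matrices. With $P=O(\log\log(16+LD^2/\varepsilon))$, it takes time*

$$O\Big(\tau\log\big(2+\|F(x_0)\|/\varepsilon\big)+\sqrt{LD^2/\varepsilon}\Big).$$

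*(b) Let $f$ belong to (C$_p$). Then the method reaches $f(x_j)-f^*\le\varepsilon$ with $O(\log(2+\gamma_0/\varepsilon))$ Hessians. With $P=O(\log\log(16+Q))$, it takes time $O(\tau\log(2+\gamma_0/\varepsilon)+Q^{1/p})$.*

*Proof.* By (13),

$$f(x_{j+1})\le\varphi_j(x_{j+1})\le\varphi_j(x^*)+\gamma_j\le f^*+\tfrac32\gamma_j. \tag{15}$$

Since $\varphi_j\le\varphi_{j-1}$, it follows that $\varphi_j(x_j)\le f^*+3\gamma_j$ for $j\ge1$. This also holds for $j=0$. As $\min\varphi_j\ge f^*$, each index $j$ takes at most 13 cycles.

(a) Put $r=\|F(x^*)\|$ and $\hat\gamma=\varepsilon(2r+\varepsilon)/3$. We may assume $\|F(x_0)\|>r+\varepsilon$, which gives $\gamma_0>\hat\gamma$. By (15), the required accuracy is reached at the first index with $\gamma_j\le\hat\gamma$. At that index $\gamma_j>\hat\gamma/2\ge\varepsilon^2/6$, which bounds the number of matrices.

The cycles with index $j$ have $\nu=\gamma_j/D^2$ and $\lambda\le L\sqrt{r^2+8\gamma_j}$. Hence

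$$\sqrt{\lambda/\nu}=O\Big(D\sqrt L\,\big(r^{1/2}\gamma_j^{-1/2}+\gamma_j^{-1/4}\big)\Big).$$

Both terms grow geometrically in $j$. Since $r/\hat\gamma\le3/(2\varepsilon)$ and $\hat\gamma\ge\varepsilon^2/3$, their sum over $j$ is $O(D\sqrt{L/\varepsilon})$. The claim follows from (6).

(b) We may assume $\gamma_0>\varepsilon$. Here $\sqrt{\lambda/\nu}=(LD^p/\gamma_j)^{1/p}$. Sum (6) up to the first index with $\gamma_j\le2\varepsilon/3$ and use (15). ∎

For $p=3$, part (b) gives the iteration bound $Q^{1/3}$ of the accelerated cubic Newton method [6], which uses a new Hessian at every step.

### 2.3 A method for an arbitrary delay

When $\tau<Q^{1/p}$, it pays to renew the matrix more often. Fix an integer $N\ge1$, which will bound the length of a cycle up to a constant. The method runs in epochs. An epoch receives a number $\Delta$ and a point $y_0$ with

$$f(y_0)-f^*\le\Delta,\qquad \|y_0-x^*\|\le3D. \tag{16}$$

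The first epoch has $y_0=x_0$ and $\Delta=D\|\nabla f(x_0)\|$. The method stops when $\Delta\le\varepsilon$. Within an epoch, put

$$K=\Big\lceil\Big(\frac{LD^p}{\Delta N^p}\Big)^{\frac2{3p-2}}\Big\rceil,\qquad \mu=\frac{\Delta K^2}{D^2},\qquad \bar\gamma=\frac\Delta K,\qquad \eta=\frac\Delta{(32K)^2}.$$

Starting from $\zeta_0=x_0$, compute for $k=0,\dots,8K-1$

$$\begin{aligned}
z_k&=(1-1/K)\,y_k+\zeta_k/K,\\
y_{k+1}&=\text{a point minimizing } f(y)+\tfrac\mu2\|y-z_k\|^2\text{ to within }\eta\text{ in value},\\
\zeta_{k+1}&=\zeta_k+K(y_{k+1}-z_k).
\end{aligned} \tag{17}$$

The next epoch receives $\Delta/2$ and the point $y_k$ with the smallest value of $f$.

To compute $y_{k+1}$, define for integers $j$

$$\gamma_j=2^j\bar\gamma,\qquad \nu_j=\mu\max\{1,2^j\},\qquad \varphi_j(y)=f(y)+\tfrac{\nu_j}2\|y-z_k\|^2.$$

Let $j_+$ be the least $j\ge0$ with $\|\nabla f(z_k)\|^2\le2\nu_j\gamma_j$, and let $j_-=-\lceil\log_2(1024K)\rceil$. Start from $y=z_k$ and perform

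$$y\leftarrow\mathcal R(\varphi_j,\gamma_j,y),\qquad j=j_+,\,j_+-1,\dots,j_-. \tag{18}$$

Since $\nu_{j_-}=\mu$ and $\gamma_{j_-}\le\eta$, the final point is a valid $y_{k+1}$ by (13).

**Theorem 2.4** *Let $f$ belong to (C$_p$). Put $\Gamma=\max_{\|y-x^*\|\le3D}\|\nabla f(y)\|$ and $\Lambda=1+\log(1+Q+\Gamma D/\varepsilon)$. Then the method (17)–(18) finds a point with $f-f^*\le\varepsilon$ in*

$$O\Big(\Lambda^2+\Lambda\,(Q/N^p)^{\frac2{3p-2}}\Big)$$

*cycles, each with one Hessian and $O(N)$ steps. In particular, with $N=\tau$ and $P=O(\log\log(16\tau))$, it takes time*

$$O\Big(\tau\Lambda^2+\Lambda\,\tau^{\frac{p-2}{3p-2}}Q^{\frac2{3p-2}}\Big).$$

*With $P=1$, this bound is multiplied by $O(\log\log(16\tau))$. All implied constants are absolute.*

*Proof.* *Step 1: progress of an epoch.* Write $e_k=f(y_k)-f^*$. Let $\bar y_k$ be the exact minimizer in the second line of (17). By strong convexity, $\frac\mu2\|y_{k+1}-\bar y_k\|^2\le\eta$.

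Put $u=(1-1/K)y_k+x^*/K$. Then $u-z_k=(x^*-\zeta_k)/K$ and $u-y_{k+1}=(x^*-\zeta_{k+1})/K$. Strong convexity of the subproblem and convexity of $f$ give

$$e_{k+1}+\tfrac\mu2\|y_{k+1}-z_k\|^2+\tfrac\mu2\|u-\bar y_k\|^2\le\Big(1-\frac1K\Big)e_k+\frac\Delta{2D^2}\|\zeta_k-x^*\|^2+\eta. \tag{19}$$

Define $S_k\ge0$ by

$$S_k^2=e_k+\frac\Delta{2D^2}\|\zeta_k-x^*\|^2+\sum_{i<k}\Big(\frac{e_i}K+\frac\mu2\|y_{i+1}-z_i\|^2\Big).$$

The second term of $S_{k+1}^2$ equals $\frac\mu2\|u-y_{k+1}\|^2$. By the triangle inequality, replacing it with $\frac\mu2\|u-\bar y_k\|^2$ changes $S_{k+1}$ by at most $\sqrt\eta$. Thus (19) gives

$$S_{k+1}\le\sqrt{S_k^2+\eta}+\sqrt\eta\le S_k+2\sqrt\eta.$$

Since $S_0^2\le\frac32\Delta$ and $16K\sqrt\eta=\frac12\sqrt\Delta$, we have $S_k^2\le4\Delta$ throughout the epoch.

It follows that $\min_{k<8K}e_k\le\Delta/2$ and $\|\zeta_k-x^*\|\le3D$. As $y_{k+1}=(1-1/K)y_k+\zeta_{k+1}/K$, all $y_k$ and $z_k$ also lie within $3D$ of $x^*$. So (16) holds for the next epoch. Moreover, the distances $R_k=\|\bar y_k-z_k\|$ satisfy

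$$\sum_{k<8K}\mu R_k^2\le\sum_{k<8K}\big(2\mu\|y_{k+1}-z_k\|^2+4\eta\big)\le17\Delta=17K\bar\gamma. \tag{20}$$

*Step 2: length of a cycle.* For every $j$, the choice of $K$ gives

$$\frac{L^{2/p}\gamma_j^{1-2/p}}{\nu_j}\le\frac{L^{2/p}\bar\gamma^{1-2/p}}\mu=\Big(\frac{LD^p}\Delta\Big)^{2/p}K^{-(3p-2)/p}\le N^2.$$

So every cycle has $O(N)$ steps.

*Step 3: number of cycles.* At index $j_+$, the initial gap in $\varphi_{j_+}$ is at most $\|\nabla f(z_k)\|^2/(2\nu_{j_+})\le\gamma_{j_+}$.

Now let $j<j_+$. The distance from $z_k$ to the minimizer of $f+\frac\nu2\|\cdot-z_k\|^2$ does not increase with $\nu$, as one sees by adding the optimality inequalities for two values of $\nu$. The minimizer of $\varphi_j$ therefore lies within $R_k$ of $z_k$. The starting point $y$ at index $j$ then satisfies

$$\varphi_j(y)\le\varphi_{j+1}(y)\le\min\varphi_{j+1}+2\gamma_j\le\min\varphi_j+\tfrac12(\nu_{j+1}-\nu_j)R_k^2+2\gamma_j.$$

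Since $\nu_{j+1}-\nu_j\le\mu\gamma_j/\bar\gamma$, (13) allows at most $9+2\mu R_k^2/\bar\gamma$ cycles at each index.

In every executed epoch $\Delta>\varepsilon$. Hence $\mu\bar\gamma\ge\varepsilon^2/D^2$ and $K\le1+Q^{2/(3p-2)}$. Together with $\|\nabla f(z_k)\|\le\Gamma$, this gives $j_+-j_-=O(\Lambda)$. By (20), the epoch has $O(K\Lambda)$ cycles.

There are $O(\Lambda)$ epochs, and $\Delta$ halves each time. The sum of their values of $K$ is therefore $O(\Lambda+(Q/N^p)^{2/(3p-2)})$. This gives the number of cycles, and (6) gives the time. ∎

## 3 Optimality Results

We now compare the proposed methods with all deterministic methods in the model of Section 1. Such a method may select arbitrary points, keep all past information, and have many matrix computations in progress at once.

**Theorem 3.1** *Consider a deterministic method that selects at most $P$ points per unit of time and returns its answer at time $T$. Assume that $n\ge(P+2)(T+1)$.*

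*(a) If it attains accuracy $\varepsilon$ on every problem in (C$_p$), then, for an absolute constant $c_0>0$,*

$$T\ge\max\Big\{\tau,\ c_0\,\tau^{\frac{p-2}{3p-2}}Q^{\frac2{3p-2}}\Big\}.$$

*(b) If it attains accuracy $\varepsilon$ on every problem in (LS), then $T\ge\max\{\tau,\ \sqrt{LD^2/(8\varepsilon)}-1\}$.*

*Proof.* We may take $x_0=0$, and we regard the answer $\hat x$ as a point selected at time $T$. Let $T+1\le n_0\le2T+1$. For orthonormal vectors $a_1,\dots,a_{n_0}$, to be chosen later, put

$$\xi_0=D/\sqrt{n_0},\qquad \xi_i(x)=a_i^Tx,\qquad r_i(x)=\xi_{i-1}(x)-\xi_i(x),\qquad 1\le i\le n_0.$$

The affine map $r=(r_1,\dots,r_{n_0})$ has a linear part of norm at most 2. It vanishes at $x^*=\xi_0\sum_ia_i$, and $\|x^*\|=D$. If $\xi_{n_0}(\hat x)=0$, then $\sum_ir_i(\hat x)=\xi_0$, and the Cauchy–Schwarz inequality gives

$$\|r(\hat x)\|\ge D/n_0. \tag{21}$$

*The case $T\ge\tau$ of (a).* Let $K=\lceil(T+1)/\tau\rceil$ and $n_0=K\tau\le2T$. Split $r$ into consecutive blocks $r^{(1)},\dots,r^{(K)}$ of length $\tau$, and set

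$$f(x)=\frac L{2^p\,p!}\sum_{k=1}^K\|r^{(k)}(x)\|^p. \tag{22}$$

The Hessian of $\|\cdot\|^3$ is 6-Lipschitz [6]. The fourth derivative of $\|\cdot\|^4$ in a direction $h$ equals $24\|h\|^4$. These bounds persist for sums over disjoint blocks, so $f$ belongs to (C$_p$), with $f^*=0$.

Suppose that a point $x$ selected at time $t$ is orthogonal to all $a_i$ with $i>t$. Then $r_i(x)=0$ for $i>t+1$, which has two consequences.

- The value and gradient at $x$ are determined by $x$ and $a_1,\dots,a_{t+1}$. They arrive at time $t+1$.
- Every block after the one containing index $t+1$ is zero at $x$ and contributes a zero Hessian, since $p>2$. The other blocks contain only indices up to $t+\tau$. So the Hessian is determined by $x$ and the $a_i$ with $i\le t+\tau$. It arrives at time $t+\tau$.

Under this orthogonality condition, everything received by time $t$ is determined by $a_1,\dots,a_t$, and so are the points selected at time $t$. We can therefore choose the vectors successively. After the points of time $t$ are determined, take $a_{t+1}$ orthogonal to $a_1,\dots,a_t$ and to all points selected so far. Choose any vectors remaining after time $T$ in the same way. The dimension suffices because there are at most $PT+1$ points.

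This choice enforces the orthogonality condition, so all replies agree with the final function (22), and $\xi_{n_0}(\hat x)=0$. By Jensen's inequality and (21),

$$f(\hat x)\ge\frac L{2^p\,p!}K^{1-p/2}\Big(\frac D{n_0}\Big)^p\ge\frac{LD^p}{2^p\,p!}\cdot\frac{\tau^{(p-2)/2}}{(2T)^{(3p-2)/2}}.$$

The requirement $f(\hat x)\le\varepsilon$ gives the second bound in (a).

*The case $T<\tau$.* No matrix arrives by time $T$. Take $n_0=T+1$, $F=\kappa r$ and $f=\frac12\|F\|^2$. This problem belongs to (C$_3$), (C$_4$) and (LS) for every $\kappa>0$. The same choice of vectors applies to its values and gradients and gives $\|F(\hat x)\|\ge\kappa D/\tau$. For large $\kappa$, the required accuracy is missed. Hence $T\ge\tau$ in both (a) and (b).

*The second bound in (b).* This is the classical first-order bound [21] applied to a single equation, a device also used in [17]. Take $n_0=T+1$ and the scalar residual $F=\frac L8\|r\|^2$, padded with zero components if desired. Its Jacobian is $L$-Lipschitz, and $\frac12F^2$ is convex. At a point selected at time $t$, both $F$ and $J$ involve only $a_1,\dots,a_{t+1}$. The same construction and (21) give $F(\hat x)\ge LD^2/(8(T+1)^2)$. ∎

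For (22) we have $\Gamma D/\varepsilon=O(Q)$. For the quadratic example in (a), the choice $\kappa^2=4\varepsilon\tau^2/D^2$ suffices and gives $\Gamma D/\varepsilon=O(\tau^2)$. The lower bound thus holds already among problems with $\Lambda=O(\log(2+Q+\tau))$. For $p=4$, the function (22) is itself a least squares objective with quadratic residuals.

Table 1 compares the bounds on (C$_3$).

**Table 1.** Time to accuracy $\varepsilon$ for convex functions with a Lipschitz Hessian, omitting logarithmic factors. In [11], $D$ also bounds the initial sublevel set.

| Method | Time |
|---|---|
| Optimal method with a new Hessian at each step [9, 10] | $\tau+\tau Q^{2/7}$ |
| Regularized Newton method with lazy Hessians [11] | $\tau+\tau^{1/2}Q^{1/2}$ |
| Accelerated method with lazy Hessians [12] | $\tau+\tau^{13/21}Q^{2/7}$ |
| Method (14) | $\tau+Q^{1/3}$ |
| Method (17)–(18) | $\tau+\tau^{1/7}Q^{2/7}$ |
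| Lower bound for deterministic methods in high dimension | $\tau+\tau^{1/7}Q^{2/7}$ |

In conclusion, a delay $\tau$ in the inverse branch multiplies the main term by only $\tau^{1/7}$ on (C$_3$) and by $\tau^{1/5}$ on (C$_4$). On (LS) it is an additive cost. These times are attained, up to logarithms, by running the two branches in turn. In the worst case and in high dimension, asynchronous overlap and additional processors can therefore improve a deterministic method beyond them by at most logarithmic factors.

The absolute constants in our methods are large and have not been optimized, and we make no claim about practical running time. The exact logarithmic factors, lower bounds for randomized methods, and nonconvex least squares problems are not settled here.

## References

[1] R. Iakymchuk and S. Shakhno, Methods with successive and parallel approximations of inverse operator for the nonlinear least squares problem, hal-01175314 (2015).

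[2] G. Schulz, Iterative Berechnung der reziproken Matrix, Z. Angew. Math. Mech. 13, 57–59 (1933).

[3] S. Ulm, On iterative methods with successive approximation of the inverse operator, Izv. Akad. Nauk Est. SSR 16, 403–411 (1967).

[4] V. E. Shamanskii, A modification of Newton's method, Ukrainian Math. J. 19, 118–122 (1967).

[5] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro, Graph oracle models, lower bounds, and gaps for parallel stochastic optimization, arXiv:1805.10222 (2018).

[6] Yu. Nesterov, Accelerating the cubic regularization of Newton's method on convex problems, Math. Program. 112, 159–181 (2008).

[7] R. D. C. Monteiro and B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM J. Optim. 23, 1092–1125 (2013).

[8] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, Math. Program. 178, 327–360 (2019).

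[9] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford, Optimal and adaptive Monteiro–Svaiter acceleration, NeurIPS (2022).

[10] D. Kovalev and A. Gasnikov, The first optimal acceleration of high-order methods in smooth convex optimization, NeurIPS (2022).

[11] N. Doikov, E. M. Chayti and M. Jaggi, Second-order optimization with lazy Hessians, ICML (2023).

[12] L. Chen, C. Liu, L. Luo and J. Zhang, Faster Newton methods for convex and nonconvex optimization in gradient complexity, arXiv:2501.17488, revised version.

[13] E. M. Chayti and M. Jaggi, A split-client approach to second-order optimization, arXiv preprint (2025).

[14] Yu. Nesterov, Implementable tensor methods in unconstrained convex optimization, Math. Program. 186, 157–183 (2021).

[15] Yu. Nesterov, Inexact high-order proximal-point methods with auxiliary search procedure, SIAM J. Optim. 31, 2807–2828 (2021).

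[16] D. Drusvyatskiy and C. Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, Math. Program. 178, 503–558 (2019).

[17] N. Yudin and A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355 (2026).

[18] Yu. Nesterov, A method of solving a convex programming problem with convergence rate O(1/k²), Soviet Math. Dokl. 27, 372–376 (1983).

[19] O. Güler, New proximal point algorithms for convex minimization, SIAM J. Optim. 2, 649–664 (1992).

[20] A. B. Bakushinskii, The problem of the convergence of the iteratively regularized Gauss–Newton method, Comput. Math. Math. Phys. 32, 1353–1359 (1992).

[21] A. Nemirovski and D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
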